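# Public Signals on Parallel Edges: A Tight Approximation Threshold below the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that observes the state of a congested system can send a public signal to lower the expected cost of the Wardrop equilibrium. For parallel edges with affine costs and state-based offsets, Griesbach, Hoefer, Klimm, and Koglin compute an optimal signaling scheme in polynomial time when the numbers of commodities and states are constant. We determine what is possible when both numbers are part of the input. It is NP-hard to approximate the optimum within $5/4-\varepsilon$, even if every commodity has access to at most two edges. Conversely, for every fixed $\varepsilon>0$, a $(5/4+\varepsilon)$-approximation can be computed in polynomial time. This improves on the factor $4/3$ given by the price of anarchy.

For polynomial costs with non-negative coefficients, fixed maximum degree $p$, and state-based offsets, the threshold is $2-1/\alpha_p<2$, where $\alpha_p=\Theta(p/\log p)$ is the price of anarchy. The algorithm extends to matroid congestion games, whereas every fixed non-matroid antichain of strategies raises the threshold to $\alpha_p$. For affine costs with state-based slopes, the threshold is $4/3$, both on multi-commodity parallel edges and on single-commodity series-parallel networks.

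## 1 Introduction

Travelers usually know less about current road conditions than the services that guide them. By deciding what to announce, such a service influences which routes are taken and how congested they become. In the Bayesian persuasion model of this situation, a *principal* observes a random *state of nature* and sends a public signal according to a scheme fixed in advance. The *agents* update their belief and form a Wardrop equilibrium. The principal seeks a scheme of minimum expected total cost.

Revealing the state approximates the optimal scheme within the price of anarchy, which is $4/3$ for affine costs. Bhaskar et al. (2016) proved that any better constant is NP-hard to achieve in general networks, even if the state affects only the offsets of the cost functions. Griesbach et al. (2022) then identified tractable cases of this model. For one commodity on a series-parallel network, full information revelation is optimal. On parallel edges with several commodities, each with its own set of accessible edges, it need not be. For these games they compute an optimal scheme in polynomial time, provided that the numbers of commodities and states are both constant.

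This leaves a wide gap. Without the two restrictions, the earlier results are consistent with an exact algorithm for parallel edges, and also with a lower bound of $4/3$. We show that the answer lies strictly between these possibilities.

### 1.1 Our Contribution

We consider polynomial costs with non-negative coefficients and fixed maximum degree $p$, in which only the offsets depend on the state. Let
$$\beta_p=\max_{s\in[0,1]}s(1-s^p)=p\,(p+1)^{-(p+1)/p},\qquad \alpha_p=\frac1{1-\beta_p}.$$
The number $\alpha_p$ is the price of anarchy. A class of games has *threshold* $\gamma$ if, for every fixed $\varepsilon>0$, it admits a polynomial-time $(\gamma+\varepsilon)$-approximation, while a $(\gamma-\varepsilon)$-approximation is NP-hard.

Our main result is that parallel edges with arbitrarily many commodities and states have threshold $1+\beta_p=2-1/\alpha_p$.

| Degree $p$ | 1 | 2 | 4 | $p\to\infty$ |
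|---|---|---|---|---|
| Full information revelation, $\alpha_p$ | $4/3$ | $1.626$ | $2.151$ | $\Theta(p/\log p)$ |
| Threshold, $1+\beta_p$ | $5/4$ | $1.385$ | $1.535$ | $\to 2$ |

The upper bound holds for all matroid congestion games (Theorem 1). We show that every belief can be replaced by the empirical distribution of a bounded number of sampled states, at an expected loss of a factor $1+\beta_p+\varepsilon$. The difficulty is that offsets are unbounded. A rare state in the sample can drive agents onto edges where they do great harm. In Section 3, we charge this harm to the increase of the Beckmann potential when the sample size doubles. These increases telescope, so some sample size is good.

The lower bound holds even if the game is a disjoint union of two-edge games and all costs have the form $a_ex^p+b_e^\theta$ with $a_e>0$ (Theorem 2). Thus, unless P = NP, the parallel-edge algorithm of Griesbach et al. cannot be extended to arbitrary numbers of commodities and states, even as an approximation scheme.

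Finally, we show that both the matroid structure and the restriction to offsets are needed. If all strategy sets are copies of a fixed antichain with at least two members, the threshold is $1+\beta_p$ for matroids and $\alpha_p$ otherwise (Theorem 3). For affine costs with state-based slopes, the threshold is $4/3$ on multi-commodity parallel edges and on single-commodity series-parallel networks (Theorem 4).

### 1.2 Related Work

**Signaling in Congestion Games.** The closest works are those of Bhaskar et al. (2016) and Griesbach et al. (2022). Like Bhaskar et al., we use states to imitate tolls on individual edges. Nachbar and Xu (2021) show for general cost-minimization games that full information revelation is within the price of anarchy of the optimum, and that this is tight for routing. We know of no better earlier guarantee for the games studied here. Griesbach et al. (2024) treat unknown demand. For *atomic* singleton games, Zhou et al. (2022) give exact algorithms for a constant number of resources. They also rule out an FPTAS for public signaling, with a gap that vanishes as the number of agents grows.

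**Sampling and Coloring.** Optimizing over empirical distributions of small samples is a technique of Cheng et al. (2015), who build on Lipton et al. (2003). We use the same type of linear program. Their guarantees are additive and assume bounded data and a Lipschitz, noise-stable objective, so they do not yield our multiplicative bound. Reductions from graph coloring to public persuasion appear in Dughmi and Xu (2017) and Zhou et al. (2022).

**Selfish Routing and Matroids.** The value $\alpha_p$ is due to Roughgarden (2003), and the analysis through $\beta_p$ to Correa et al. (2004). Matroids delimit other properties of congestion games, including the existence of certain pure equilibria (Ackermann et al. 2009) and immunity to Braess' paradox (Fujishige et al. 2017). Our treatment of non-matroids uses an embedding from this literature.

## 2 Model and Preliminaries

Fix an integer $p\ge1$ and write $\beta=\beta_p$. A game has a finite set $E$ of *resources*, an explicitly listed set $\Theta$ of *states* with prior $\mu^*$, and a finite set of *commodities*. Commodity $i$ has a demand $d_i>0$ and a non-empty strategy set $\mathcal S_i\subseteq 2^E$. In state $\theta$, resource $e$ has cost
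$$c_e^\theta(x)=g_e(x)+b_e^\theta .$$
Here $b_e^\theta\ge0$, and $g_e$ is a possibly zero polynomial of degree at most $p$ with non-negative coefficients and $g_e(0)=0$. Inputs to algorithms are rational.

In a game on *parallel edges*, all strategies are singletons. More generally, in a *matroid game*, each $\mathcal S_i$ is the set of bases of a matroid on $E$, given by an independence oracle.

A *flow* distributes each demand $d_i$ over $\mathcal S_i$ in amounts $x_{i,S}$. It induces the loads $x_e=\sum_i\sum_{S\ni e}x_{i,S}$. Let $\mathcal X$ be the polytope of load vectors. For a *belief* $\mu\in\Delta(\Theta)$, put $b_e(\mu)=\sum_\theta\mu_\theta b_e^\theta$ and
$$C(x\mid\mu)=\sum_e x_e\big(g_e(x_e)+b_e(\mu)\big),\qquad \Psi(x\mid\mu)=\sum_e\int_0^{x_e}\big(g_e(t)+b_e(\mu)\big)\,dt .$$

A flow is a *Wardrop equilibrium* for $\mu$ if it uses only strategies of minimum believed cost. Equilibria are exactly the minimizers of $\Psi(\cdot\mid\mu)$, and they all induce the same resource costs $\ell_e(\mu)=g_e(x_e)+b_e(\mu)$ (Beckmann et al. 1956). Their common total cost therefore satisfies
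$$C(\mu)=\sum_i d_i\min_{S\in\mathcal S_i}\sum_{e\in S}\ell_e(\mu)\ \le\ \langle \ell(\mu),x'\rangle\qquad\text{for all }x'\in\mathcal X. \tag{1}$$
The function $\Psi(\mu)=\min_{x\in\mathcal X}\Psi(x\mid\mu)$ is concave, and $0\le\Psi(\mu)\le C(\mu)$.

We identify a *signaling scheme* with a convex decomposition $\mu^*=\sum_\sigma\varphi_\sigma\mu_\sigma$ of the prior into posterior beliefs (Kamenica and Gentzkow 2011). Its cost is $\sum_\sigma\varphi_\sigma C(\mu_\sigma)$. The infimum of these costs is denoted by OPT.

Each $g=g_e$ is non-decreasing and satisfies $g(sy)\ge s^pg(y)$ for $s\in[0,1]$. For $x,y\ge0$, this gives
$$x\big(g(y)-g(x)\big)\le\beta\,y\,g(y), \tag{2}$$
$$y\big(g(y)-g(x)\big)\le p\,(y-x)\,g(y)\qquad\text{if }x\le y, \tag{3}$$
$$x\,g(y)\le m^p\,x\,g(x)+y\,g(y)/m\qquad\text{for all }m\ge1, \tag{4}$$
$$y\,g(y)\le(p+1)\int_0^yg(t)\,dt . \tag{5}$$
For (3), use $1-s^p\le p(1-s)$. For (4), distinguish whether $y\le mx$.

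Let $y$ be an equilibrium for a belief $\nu$, and let $x\in\mathcal X$. Then (1) reads
$$C(\nu)\le C(x\mid\nu)+\sum_e x_e\big(g_e(y_e)-g_e(x_e)\big). \tag{6}$$
By (2), the sum is at most $\beta C(\nu)$. Since $\beta\le p/(p+1)$, we recover the price of anarchy bound
$$C(\nu)\le\alpha_p\,C(x\mid\nu)\le(p+1)\,C(x\mid\nu). \tag{7}$$
In particular, full information revelation is an $\alpha_p$-approximation for arbitrary strategy sets.

Two examples show how pooling states helps on parallel edges. The first adapts an example of Nachbar and Xu (2021) to parallel edges. It shows that full information revelation can still lose the whole factor $\alpha_p$.

**Example 1.** Let $s=(p+1)^{-1/p}$, the maximizer in the definition of $\beta$. A commodity of demand $s$ must use an edge $e_0$ of cost $x^p$. For $j=1,\dots,p+1$, commodity $j$ has demand $1-s$ and chooses between $e_0$ and a private edge $e_j$. There are $p+1$ equally likely states. Edge $e_j$ costs $1$ in state $j$ and $0$ otherwise.

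If state $j$ is revealed, commodity $j$ moves to $e_0$, and the total cost is $1$. Without information, each private edge has believed cost $1/(p+1)=s^p$, and nobody moves to $e_0$. The total cost is then $s^{p+1}+1-s=1-\beta$. ∎

The second example, a variation of Example 4 of Griesbach et al. (2022), is the source of the constant $1+\beta$.

**Example 2.** Let $s\in(0,1)$ and $\tau=1-s^p$. Edge $e$ has cost $x^p+\tau t$ for a parameter $t\ge0$, and edge $f$ has cost $1$. A *captive* commodity of demand $s$ must use $e$. A *flexible* commodity of demand $1-s$ may use both edges.

For $t\le1$, every agent pays $1$. For $t\ge1$, the flexible commodity uses only $f$. The equilibrium cost is therefore
$$\psi(t)=1+s\tau\,(t-1)^+ .$$
Suppose that $t=n$ with probability $1/n$ and $t=0$ otherwise. Revealing nothing costs $1$, whereas revealing the state costs $1+s\tau(1-1/n)$. The captive commodity pays the expected offset under every scheme. When the rare state is concealed, this offset also serves as a toll that keeps the flexible commodity away. ∎

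## 3 Structural Properties

Throughout this section, we consider a matroid game and compare the equilibria for two beliefs $\mu$ and $\nu$. For $H\subseteq E$, let $x[H]$ be the vector that agrees with $x$ on $H$ and is zero elsewhere. The first lemma is the only place in the analysis where the matroid structure enters.

**Lemma 1.** *Let $x$ and $y$ be equilibria for $\mu$ and $\nu$. Let $\lambda\ge1$ and $\xi_e=(\ell_e(\nu)-\lambda\ell_e(\mu))^+$. Let $H\subseteq E$ be the disjoint union of $H_1$ and $H_2$. Then $y=z+w^1+w^2$ for non-negative vectors $z,w^1,w^2$ such that*

1. *$y-w^j+x[H_j]\in\mathcal X$ for $j=1,2$, and*
2. *$\langle\ell(\nu),z\rangle\le\langle\ell(\nu),x[E\setminus H]\rangle$ and $\langle\xi,z\rangle\le\langle\xi,x[E\setminus H]\rangle$.*

For parallel edges, the proof is short. Let $w^j$ be the load in $y$ of the agents who use $H_j$ in $x$, and let $z$ be the load in $y$ of the agents who avoid $H$ in $x$. Sending the agents of $w^j$ back gives the first property. An agent who uses $e$ in $x$ and $f$ in $y$ has $\ell_e(\mu)\le\ell_f(\mu)$ and $\ell_f(\nu)\le\ell_e(\nu)$. Hence $\xi_f\le\xi_e$, which gives the second property. The proof for matroids is in Appendix A.

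The next lemma is the core of the upper bound. It replaces the loss $\beta C(\nu)$ behind (7) by roughly $\beta C(\mu)$, up to an error caused by resources whose offsets have increased.

**Lemma 2.** *Let $\mu,\nu^1,\nu^2$ be beliefs, let $\nu=(\nu^1+\nu^2)/2$, and let $x$ be an equilibrium for $\mu$. For $\lambda\ge1$, put $H=\{e: b_e(\nu)>\lambda b_e(\mu)\}$ and*
$$Q=\sum_{e\in H}x_e\min\{\ell_e(\nu^1),\ell_e(\nu^2)\},\qquad J=2\Psi(\nu)-\Psi(\nu^1)-\Psi(\nu^2).$$
*Then*
$$C(\nu)\le C(x\mid\nu)+\lambda\beta\,C(\mu)+2p(p+1)(Q+J).$$

*Proof.* Let $y,y^1,y^2$ be equilibria for $\nu,\nu^1,\nu^2$, and write $\ell^j=\ell(\nu^j)$. Let $H_1=\{e\in H:\ell^1_e\le\ell^2_e\}$ and $H_2=H\setminus H_1$. Take $\xi,z,w^1,w^2$ from Lemma 1 and put $w=w^1+w^2$. By (6), it suffices to prove
$$\sum_e w_e\,g_e(y_e)\le(p+1)(Q+J) \tag{8}$$
and
$$\sum_e x_e\big(g_e(y_e)-g_e(x_e)\big)\le\lambda\beta\,C(\mu)+2p\sum_e w_e\,g_e(y_e). \tag{9}$$

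**First step: Proof of (8).** For $j\in\{1,2\}$, let $B^j_e=\int_{y^j_e}^{y_e}\big(g_e(t)-g_e(y^j_e)\big)\,dt\ge0$. Then
$$\Psi(y\mid\nu^j)-\Psi(\nu^j)=\langle\ell^j,y-y^j\rangle+\sum_eB^j_e .$$
The integrand is non-positive on $[0,y_e^j]$. Together with (5), this yields
$$B^j_e\ge\int_0^{y_e}\big(g_e(t)-g_e(y^j_e)\big)\,dt\ge y_e\Big(\frac{g_e(y_e)}{p+1}-\ell^j_e\Big).$$
Since $B_e^j\ge0$ and $0\le w^j_e\le y_e$, we also have $B_e^j\ge w_e^j\big(g_e(y_e)/(p+1)-\ell_e^j\big)$.

Next, apply (1) for $\nu^j$ to the load vector $y-w^j+x[H_j]$. This gives
$$\langle\ell^j,w^j\rangle\le\langle\ell^j,x[H_j]\rangle+\langle\ell^j,y-y^j\rangle .$$
Combining these relations, we obtain
$$\frac1{p+1}\sum_e w^j_e\,g_e(y_e)\le\langle\ell^j,x[H_j]\rangle+\Psi(y\mid\nu^j)-\Psi(\nu^j).$$
Summing over $j$ proves (8), because $\Psi(y\mid\nu^1)+\Psi(y\mid\nu^2)=2\Psi(\nu)$.

**Second step: Proof of (9).** Write $\bar\ell_e=\lambda\ell_e(\mu)$ and define
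$$h_e=\beta\,\ell_e(\nu)+(2p-\beta)\,\xi_e=\beta\min\{\ell_e(\nu),\bar\ell_e\}+2p\,\xi_e .$$
Lemma 1 gives $\langle h,x[E\setminus H]-z\rangle\ge0$. Hence (9) follows once we show, for every $e$, that
$$L_e:=x_e\big(g_e(y_e)-g_e(x_e)\big)+\big(x[E\setminus H]_e-z_e\big)h_e\ \le\ \beta x_e\bar\ell_e+2p\,w_e\,g_e(y_e).$$
We drop the index $e$ and write $u=g(y)$.

If $e\in H$, then $h\ge\beta u$ and (2) give $L\le\beta yu-\beta zu=\beta wu$, as required.

Now let $e\notin H$. Then $\ell(\nu)\le u+\lambda b(\mu)\le u-g(x)+\bar\ell$, so $\xi\le(u-g(x))^+$. If $y\le x$, then $\xi=0$ and $L\le xh\le\beta x\bar\ell$.

It remains to treat $e\notin H$ with $y>x$. Put $h_0=\beta u+(2p-\beta)\xi$. We have $h_0\le h$, and $\xi\le u$ gives $h_0\le2pu$. Thus $zh\ge yh_0-2p\,wu$. Using also $h\le\beta\bar\ell+2p\xi$, we get
$$L\le\beta x\bar\ell+2p\,wu+\Big[x\big(u-g(x)\big)-\beta yu+\big(\beta y-2p(y-x)\big)\xi\Big].$$
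If $\beta y\le2p(y-x)$, the bracket is non-positive by (2). Otherwise, (3) gives $y(u-g(x))\le\beta yu/2$. Since $\xi\le u-g(x)$, the bracket is then at most $2y(u-g(x))-\beta yu\le0$. ∎

## 4 Computing Approximate Signaling Schemes

For a belief $\mu$, let $\hat\mu_K$ be the empirical distribution of $K$ independent samples from $\mu$. Since $\mathbb E[\hat\mu_K]=\mu$, its distribution is a convex decomposition of $\mu$.

For any given $K$, a sampled offset may exceed its mean substantially with constant probability. However, each resource has only a bounded number of such scales. The following lemma is a quantitative variant of a classical fact (cf. Spitzer 1956). It is proved in Appendix B.

**Lemma 3.** *For every resource $e$, belief $\mu$, and $m\ge1$,*
$$\sum_{j\ge1}\Pr\big[b_e(\hat\mu_{2^j})>(1+1/m)\,b_e(\mu)\big]\le4m^2 .$$

We now apply Lemma 2 to the two halves of a sample and average over its size.

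**Lemma 4.** *Consider a matroid game, an integer $m\ge2$, and $T=m^{2p+4}$. For every belief $\mu$, there is $j\in\{1,\dots,T\}$ with*
$$\mathbb E\big[C(\hat\mu_{2^j})\big]\le\Big(1+\beta+\frac{21p^3}{m}\Big)C(\mu).$$

*Proof.* Let $x$ be an equilibrium for $\mu$ and let $\lambda=1+1/m$. For a given $j$, let $\nu^1,\nu^2$ be independent copies of $\hat\mu_{2^{j-1}}$. Their midpoint $\nu$ is distributed as $\hat\mu_{2^j}$. Write $Q_j$ and $J_j$ for the resulting random quantities in Lemma 2. Since $\mathbb E[C(x\mid\nu)]=C(\mu)$,
$$\mathbb E\big[C(\hat\mu_{2^j})\big]\le\Big(1+\beta+\frac1m\Big)C(\mu)+2p(p+1)\,\mathbb E[Q_j+J_j]. \tag{10}$$

The terms $\mathbb E[J_j]=2\,\mathbb E[\Psi(\hat\mu_{2^j})]-2\,\mathbb E[\Psi(\hat\mu_{2^{j-1}})]$ telescope. As $\Psi$ is non-negative and concave,
$$\frac1T\sum_{j=1}^T\mathbb E[J_j]\le\frac{2\Psi(\mu)}T\le\frac{C(\mu)}m .$$

To bound $Q_j$, let $\pi_{e,j}=\Pr[b_e(\nu)>\lambda b_e(\mu)]$. The costs $\ell_e(\nu^1)$ and $\ell_e(\nu^2)$ are independent and identically distributed. Their minimum is at most their geometric mean, so the Cauchy–Schwarz inequality gives
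$$\mathbb E[Q_j]\le\sum_ex_e\sqrt{\pi_{e,j}\,\mathbb E\big[\ell_e(\nu^1)\ell_e(\nu^2)\big]}=\sum_e\sqrt{\pi_{e,j}}\;x_e\,\mathbb E[\ell_e(\nu^1)] .$$
Let $y^1$ be an equilibrium for $\nu^1$. By (4) and $\mathbb E[b_e(\nu^1)]=b_e(\mu)$,
$$x_e\,\mathbb E[\ell_e(\nu^1)]\le m^px_e\ell_e(\mu)+\frac1m\,\mathbb E\big[y^1_e\,g_e(y^1_e)\big].$$
By (7), the expectations on the right sum to at most $\mathbb E[C(\nu^1)]\le(p+1)C(\mu)$. Hence
$$\mathbb E[Q_j]\le m^p\sum_e\sqrt{\pi_{e,j}}\;x_e\ell_e(\mu)+\frac{p+1}m\,C(\mu).$$
Lemma 3 yields $\frac1T\sum_{j=1}^T\sqrt{\pi_{e,j}}\le\sqrt{4m^2/T}=2/m^{p+1}$ for every $e$. The average of $\mathbb E[Q_j]$ is therefore at most $(p+3)C(\mu)/m$.

Averaging (10) over $j$ proves the claim, since $1+2p(p+1)(p+4)\le21p^3$. ∎

We also need to evaluate $C$. This is a routine application of convex programming; see Appendix B.

**Lemma 5.** *Suppose that each strategy set is given by a matroid oracle or listed explicitly. For a rational belief $\nu$ and fixed $\varepsilon>0$, a number in $[C(\nu),(1+\varepsilon)C(\nu)]$ can be computed in polynomial time.*

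**Theorem 1.** *For every fixed $p$ and $\varepsilon>0$, there is a polynomial-time $(1+\beta_p+\varepsilon)$-approximation for public signaling in matroid games with state-based offsets. This includes parallel edges with any number of commodities and states.*

*Proof.* Assume $\varepsilon\le1$. Let $m=\lceil42p^3/\varepsilon\rceil$, $T=m^{2p+4}$, and $N=2^T$. Let $\Delta_N$ be the set of beliefs whose entries are multiples of $1/N$, so $|\Delta_N|\le|\Theta|^N$. Consider the linear program
$$\text{Min.}\ \sum_{\nu\in\Delta_N}\varphi_\nu\,C(\nu)\qquad\text{s.t.}\quad\sum_{\nu\in\Delta_N}\varphi_\nu\,\nu=\mu^*,\quad\varphi\ge0 .$$
Every feasible solution is a signaling scheme.

Take any scheme and replace each posterior $\mu$ by the distribution of $\hat\mu_{2^j}$, with $j$ chosen for $\mu$ by Lemma 4. Since $2^j$ divides $N$, the result is feasible. The value of the program is thus at most $(1+\beta+\varepsilon/2)\,\mathrm{OPT}$. We compute its coefficients within a factor $1+\varepsilon/6$ by Lemma 5 and solve it. The resulting scheme costs at most $(1+\beta+\varepsilon)\,\mathrm{OPT}$. ∎

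## 5 Lower Bounds

In Example 2, the principal gains by concealing one rare state. We combine many copies of this example, so that a good signal must pool many rare states. We then make it hard to decide which states can be pooled. Our bounds are gap results for OPT. By Lemma 5, they also apply to computing a scheme.

### 5.1 Reduction from Graph Coloring

We use the following theorem of Khot (2001), in the form also used by Mastrolilli and Svensson (2011).

**Proposition 1.** *For every sufficiently large constant $q$, it is NP-hard to distinguish $q$-colorable graphs on $n$ vertices from those without an independent set of size $n/q^{(\log q)/25}$.*

Given a rational $\delta>0$, we fix such a $q$ with $q^{(\log q)/25}\ge q/\delta$. In the second case, all independent sets then have size at most $\delta n/q$.

A *gadget* is a fixed game with costs $c_e(x)+t\,c'_e(x)$, where $t\ge0$ is a parameter and $c_e,c'_e$ are polynomials of degree at most $p$ with non-negative coefficients. Let $\psi(t)$ be its equilibrium cost. From a gadget and a graph $G=(V,F)$ with $n$ vertices, we construct the following game in polynomial time.

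- The states are the pairs $(v,k)\in V\times\mathbb Z_q$, and the prior is uniform.
- Every vertex $v$ has its own copy of the gadget. Its parameter is $n$ in the states $(v,k)$, $k\in\mathbb Z_q$, and $0$ in all other states.
- For every $\{u,v\}\in F$ and $k\in\mathbb Z_q$, there is a *conflict pair*: a commodity of demand $1$ with two private edges. Each edge has cost $\frac{\delta}{qn}x^p$ plus an offset. The first has offset $n$ in state $(u,k)$, and the second has offset $n$ in state $(v,k)$. All other offsets of these edges are $0$.

If every $c'_e$ is constant, only the offsets of this game depend on the state.

**Lemma 6.** *Let $A,B$ be constants with $\psi(t)\ge A+Bt-\min\{t,1\}$ for all $t\ge0$.*

1. *If $G$ is $q$-colorable, then $\mathrm{OPT}\le n(\psi(1)+\delta)$.*
2. *If all independent sets of $G$ have size at most $\delta n/q$, then $\mathrm{OPT}\ge n(A+B-\delta)$.*

*Proof.* Under a belief $\mu$, the gadget of $v$ has parameter $t_v=n\sum_k\mu_{(v,k)}$, and $\sum_vt_v=n$. The conflict pair of $\{u,v\}$ and $k$ costs at least $n\min\{\mu_{(u,k)},\mu_{(v,k)}\}$, and it exceeds this value by at most $\delta/(qn)$.

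For the first claim, let $\chi:V\to\mathbb Z_q$ be a proper coloring. In state $(v,k)$, send the signal $k-\chi(v)$. The posterior of signal $\sigma$ is uniform on $\{(v,\chi(v)+\sigma):v\in V\}$, so $t_v=1$ for all $v$. In each of the at most $qn^2$ conflict pairs, one of the two states has probability zero. The total cost is at most $n\psi(1)+\delta n$.

For the second claim, fix any belief $\mu$. For each conflict pair, mark the less likely of its two states, breaking ties arbitrarily. Let $\rho$ be the total probability of the marked states. The conflict pairs together cost at least $n\rho$.

For each $k$, the vertices $v$ with $(v,k)$ unmarked form an independent set. Hence at most $\delta n$ vertices have an unmarked state. The parameters of the other vertices sum to at most $n\rho$. It follows that $\sum_v\min\{t_v,1\}\le\delta n+n\rho$, and
$$C(\mu)\ge n\rho+\sum_v\big(A+Bt_v-\min\{t_v,1\}\big)\ge n(A+B-\delta).$$
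This holds for every posterior, and thus for every scheme. ∎

### 5.2 Parallel Edges

**Theorem 2.** *For every fixed $p$ and $\varepsilon>0$, it is NP-hard to approximate optimal public signaling on parallel edges within $1+\beta_p-\varepsilon$ when the numbers of commodities and states are part of the input. This holds even if the game is a disjoint union of games with two edges and at most two commodities, and all costs have the form $a_ex^p+b_e^\theta$ with $a_e>0$.*

*Proof.* Use Example 2 with rational $s$ as the gadget. To make all leading coefficients positive, change the cost of $f$ to $\delta x^p+1$.

In equilibrium, $\ell_e\ge1$. Otherwise $e$ would be cheaper than $f$, so it would carry the whole unit of flow and cost at least $1$. The captive demand also gives $\ell_e\ge s^p+\tau t=1+\tau(t-1)$. Therefore
$$\psi(t)\ge1+s\tau(t-1)^+\ge1+s\tau t-\min\{t,1\}.$$
For $t=1$, either the flexible commodity avoids $e$ and $\ell_e=1$, or $\ell_e\le\ell_f$. Since $\ell_f\le1+\delta$, we have $\psi(1)\le1+\delta$.

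Proposition 1 and Lemma 6 give an NP-hard gap of $(1+s\tau-\delta)/(1+2\delta)$. Choose $s$ with $s\tau=s(1-s^p)$ close to $\beta_p$, and choose $\delta$ small. ∎

### 5.3 General Strategy Sets

Let $\mathcal S$ be a finite *antichain*, that is, a family of finite sets none of which contains another. In an *$\mathcal S$-game*, each strategy set is the image of $\mathcal S$ under an injection of its ground set into $E$.

The non-matroid case of the next lemma is known (Ackermann et al. 2009, Harks and Peis 2014). We include a proof in Appendix C.

**Lemma 7.** *Let $\mathcal S$ be an antichain with $|\mathcal S|\ge2$. There are $X,Y\in\mathcal S$, $a\in X\setminus Y$, and $D\subseteq Y\setminus X$ with $|D|=1$ such that every member of $\mathcal S$ inside $X\cup Y$ contains $a$ or all of $D$. If $\mathcal S$ is not the set of bases of a matroid, the statement also holds with $|D|=2$.*

**Theorem 3.** *Fix $p$ and an antichain $\mathcal S$ with $|\mathcal S|\ge2$. Consider $\mathcal S$-games with state-based offsets and arbitrarily many commodities and states. Their threshold is $1+\beta_p$ if $\mathcal S$ is the set of bases of a matroid, and $\alpha_p$ otherwise.*

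*Proof.* The upper bounds are Theorem 1 and full information revelation.

For the lower bounds, we first simulate a commodity that chooses between $\{f\}$ and a set $P\not\ni f$, where $|P|=|D|$ for a choice of $D$ in Lemma 7. Let $\Lambda$ exceed the cost of every strategy under all flows and states. Map $a$ to $f$ and $D$ onto $P$. Map the other elements of $X\cup Y$ to private resources of cost $0$, and all remaining elements to private resources of cost $\Lambda$.

The strategies $X$ and $Y$ now act as $\{f\}$ and $P$, and no strategy is cheaper than both. Equilibria of the original game therefore remain equilibria with the same cost. A captive commodity is handled by first giving it a private alternative that is too expensive to use. With $|D|=1$, this transfers Theorem 2 to $\mathcal S$-games.

If $\mathcal S$ is not the set of bases of a matroid, we can also simulate the following gadget. Resources $e$, $e'$, and $f$ have costs $x^p$, $t$, and $1$. A captive commodity of rational demand $s\in(0,1)$ uses $\{e\}$. A commodity of demand $1-s$ chooses between $\{f\}$ and $\{e,e'\}$.

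Let $\tau=1-s^p$. In equilibrium, $e$ costs $1-\min\{t,\tau\}$, and the second commodity pays $1$ per unit. Hence
$$\psi(t)=1-s\min\{t,\tau\}\ge1-\min\{t,1\},\qquad\psi(1)=1-s\tau .$$
Lemma 6 gives the gap $(1-\delta)/(1-s\tau+\delta)$, which can be made arbitrarily close to $\alpha_p$. ∎

## 6 Discussion

Griesbach et al. (2022) ask whether near-optimal signals can be computed efficiently for monomial costs with state-based offsets, and for affine costs with state-based slopes. Theorems 1 and 2 answer the first question for multi-commodity parallel edges. Our reduction also answers the second for two classes of networks. One of them is the class on which they prove full information revelation optimal when only the offsets are uncertain.

**Theorem 4.** *For costs $a_e^\theta x+b_e^\theta$ with $a_e^\theta,b_e^\theta\ge0$ and arbitrarily many states, public signaling has threshold $4/3$ on parallel edges with arbitrarily many commodities. The same holds on single-commodity series-parallel networks.*

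*Proof.* Applying (7) in each state shows that full information revelation achieves $4/3$.

For the lower bound, take $p=1$ and a gadget with one commodity of demand $1$ and two edges of costs $x+t$ and $tx+1$. In equilibrium, the first edge has load $1/(1+t)$. Hence
$$\psi(t)=t+\frac1{1+t}\ge1+t-\min\{t,1\},\qquad\psi(1)=\frac32 .$$
Lemma 6 gives the gap $(2-\delta)/(3/2+\delta)$.

Every component of the constructed game is a pair of parallel edges with demand $1$. Joining these pairs in series yields a single-commodity series-parallel network with the same function $C$. ∎

Theorem 1 locates the threshold, but it is not a practical algorithm. The exponent $N$ in its running time is $2^{(p/\varepsilon)^{O(p)}}$. It would be interesting to reduce this dependence, and to decide whether the factor $1+\beta_p$ itself can be attained in polynomial time. Our lower bounds for parallel edges use many commodities and many states. They do not address the cases in which one of these numbers is bounded.

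# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Lemma 1

We use the multiple exchange theorem (Greene 1973, Woodall 1974). It states that if $X$ and $Y$ are bases of a matroid and $X=X_1\cup X_2$ is a partition, then there is a partition $Y=Y_1\cup Y_2$ such that $X_1\cup Y_2$ and $X_2\cup Y_1$ are bases. Counting elements shows that both unions are disjoint.

Write $\ell'=\ell(\nu)$ and $\bar\ell=\lambda\ell(\mu)$. For a vector $v$, let $v(S)=\sum_{e\in S}v_e$. Fix a commodity $i$ with matroid $M$, a base $S$ that it uses in $x$, and a base $S'$ that it uses in $y$. Then $S$ minimizes $\bar\ell$, and $S'$ minimizes $\ell'$. Put $X=S\cap H$ and $X_j=S\cap H_j$. The set $S\setminus X$ is a minimum base of the contraction $M/X$ with respect to $\bar\ell$.

Order $E$ by non-decreasing $\ell'$, with elements of $S'$ first among ties. Every element outside $S'$ is spanned by earlier elements in $M$, and this remains true in $M/X$. The greedy algorithm therefore returns an $\ell'$-minimum base $Z$ of $M/X$ with $Z\subseteq S'$. In particular,
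$$\ell'(Z)\le\ell'(S\setminus X). \tag{11}$$

Let $r$ be the rank function of $M/X$. For $v\ge0$, the minimum $v$-weight of a base of $M/X$ is
$$W(v)=\int_0^\infty\Big(r(E\setminus X)-r\big(\{e\in E\setminus X:v_e\le t\}\big)\Big)\,dt .$$
Submodularity of $r$ gives $W(\ell')+W(\bar\ell)\le W(\ell'\wedge\bar\ell)+W(\ell'\vee\bar\ell)$, where $\wedge$ and $\vee$ denote the componentwise minimum and maximum. Since $\xi=\ell'-(\ell'\wedge\bar\ell)=(\ell'\vee\bar\ell)-\bar\ell$, we obtain
$$\xi(Z)\le W(\ell')-W(\ell'\wedge\bar\ell)\le W(\ell'\vee\bar\ell)-W(\bar\ell)\le\xi(S\setminus X). \tag{12}$$

Both $X$ and $Y=S'\setminus Z$ are bases of $M/Z$. Multiple exchange in $M/Z$ gives a partition $Y=Y_1\cup Y_2$ such that, for $j=1,2$, the disjoint union $(S'\setminus Y_j)\cup X_j$ is a base of $M$.

Finally, give each triple $(i,S,S')$ the weight $x_{i,S}\,y_{i,S'}/d_i$. Let $z,w^1,w^2$ be the weighted sums of the incidence vectors of $Z,Y_1,Y_2$. Then $y=z+w^1+w^2$. With the same weights, the bases $(S'\setminus Y_j)\cup X_j$ form a flow with load $y-w^j+x[H_j]$, which proves the first property. The weighted sums of (11) and (12) prove the second. ∎

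## B Deferred Proofs from Section 4

### B.1 Proof of Lemma 3

If $b_e(\mu)=0$, all the probabilities vanish. Otherwise, let $U=b_e^\theta/b_e(\mu)$ for $\theta\sim\mu$, so that $U\ge0$ and $\mathbb E[U]=1$.

Among $K$ independent copies of $U$, some copy exceeds $K$ with probability at most $K\Pr[U>K]$. The truncated variable $U\mathbf 1_{U\le K}$ has mean at most $1$. Chebyshev's inequality therefore gives
$$\Pr\big[b_e(\hat\mu_K)>(1+1/m)b_e(\mu)\big]\le\mathbb E\Big[K\,\mathbf 1_{U>K}+m^2\,\frac{U^2}K\,\mathbf 1_{U\le K}\Big].$$
As $K$ ranges over the powers of two, we have $\sum_{K<U}K\le2U$ and $\sum_{K\ge U}U^2/K\le2U$. The total is at most $2+2m^2\le4m^2$. ∎

### B.2 Proof of Lemma 5

Linear functions can be minimized over $\mathcal X$ in polynomial time, one commodity at a time. The ellipsoid method (Grötschel et al. 1988, Chapters 4 and 6) thus finds $x\in\mathcal X$ with $\Psi(x\mid\nu)\le\Psi(\nu)+\gamma$, in time polynomial in the input size and $\log(1/\gamma)$.

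Let $y$ be an equilibrium for $\nu$. By (1),
$$\sum_e\int_{y_e}^{x_e}\big(g_e(t)-g_e(y_e)\big)\,dt\le\gamma ,$$
and all summands are non-negative. If $g_e$ contains a monomial $at^k$ with $a>0$, this implies $a|x_e-y_e|^{k+1}\le(k+1)\gamma$. If $g_e=0$, then $\ell_e(\nu)=b_e(\nu)$ is known exactly. We can therefore compute $\ell(\nu)$, and by (1) also $C(\nu)$, to any polynomial number of bits.

To obtain a multiplicative guarantee, suppose that $C(\nu)>0$. Then some commodity $i$ has positive cost, so each of its strategies contains a resource of positive cost. One such resource $e$ has load at least $d_i/|E|$. Hence
$$C(\nu)\ge\frac{d_i}{|E|}\Big(g_e\Big(\frac{d_i}{|E|}\Big)+b_e(\nu)\Big)>0 .$$
This lower bound has polynomial encoding length. Polynomially many bits thus suffice to decide whether $C(\nu)=0$, and otherwise to approximate it within a factor $1+\varepsilon$. ∎

## C Deferred Proofs from Section 5

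### C.1 Proof of Lemma 7

Suppose first that $\mathcal S$ is the set of bases of a matroid. By basis exchange, there are distinct bases $X$ and $Y=X-a+b$. The only base inside $(X\cup Y)-a$ is $Y$, so we can take $D=\{b\}$.

Otherwise, the exchange axiom fails. There are $X,Y\in\mathcal S$ and $a\in X\setminus Y$ such that $X-a+b\notin\mathcal S$ for all $b\in Y\setminus X$. Choose such a triple with $|Y\setminus X|$ minimum. Since $\mathcal S$ is an antichain, $Y\setminus X\ne\emptyset$.

**First case: $|Y\setminus X|\ge2$.** For every $Z\in\mathcal S$ with $Z\subseteq(X\cup Y)-a$, the triple $(X,Z,a)$ also violates the axiom. By minimality, $Z\supseteq Y\setminus X$. Let $D$ consist of any two elements of $Y\setminus X$.

**Second case: $Y\setminus X=\{b\}$.** Here $|X\setminus Y|\ge2$, since otherwise $Y=X-a+b$. The only member of $\mathcal S$ inside $(X\cup Y)-b$ is $X$. We exchange the roles of $X$ and $Y$, use $b$ in place of $a$, and let $D$ consist of two elements of the original set $X\setminus Y$.

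In both cases, deleting one element of $D$ gives the statement with $|D|=1$. ∎
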